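\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Vb}{\mathbf{V}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\cF}{\mathcal{F}}
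\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\actionadd}{\mathsf{add}}
\newcommand{\actionskip}{\mathsf{skip}}
\newcommand{\regret}{\mathrm{Regret}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Regret Proof for Memory Gating\\ with Delayed One-Sided Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent with limited memory has to choose which facts to keep, and it finds out whether a fact was useful only by keeping it and waiting. For this problem, \citet{ji2026learning} proved that Warm-Start UCB has regret $\widetilde O(\min\{T\epsilon,(d\sqrt T+md)/\kappa_m\})$ with high probability. Here $T$ is the horizon, $d$ the dimension, $\epsilon$ the error of the warm start, and $\kappa_m$ the probability that a delay is at most $m$. Their proof imports the self-normalized inequality for vector martingales and tunes the regularization separately in two regimes. We give a shorter, self-contained proof for the same algorithm under the same assumptions. The confidence bound, with the exact radius that the algorithm uses, comes from expanding a square and applying one scalar martingale inequality. Both terms of the minimum then come from one explicit regularization parameter, without a case distinction or a limit.
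\end{abstract}

\section{Introduction}

Memory gating is the decision, made for each fact that a language-model agent extracts from a conversation, to store the fact or drop it. \citet{ji2026learning} model it as a linear apple-tasting problem with delays: a dropped fact produces no feedback, and a stored fact produces a signal only if and when it is used. Their algorithm, Warm-Start UCB, centers a ridge estimator at a parameter learned from other users. Their main theorem says that its regret is, up to logarithms, at most the smaller of two quantities. One is the cost $T\epsilon$ of trusting the warm start. The other is the cost $R=(d\sqrt T+md)/\kappa_m$ of learning from scratch.

The only proof of this theorem that we know is the original one. It rests on the self-normalized inequality of \citet{abbasi2011improved}, which is itself proved by integrating a family of supermartingales against a Gaussian measure on $\RR^d$. The resulting confidence bound is transferred from one design matrix to another. The two rates are then obtained from two different values of the regularization parameter $\lambda$, one of them the limit $\lambda\to\infty$, and a quadratic equation locates the horizon at which to switch.

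We show that these steps can be dispensed with. The proof, given in full in Appendices~\ref{app:proof} and~\ref{app:lemmas}, takes about two pages and uses only basic linear algebra and optional stopping. Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item We validate the algorithm's confidence radius with a scalar argument. In each round, the squared estimation error grows by at most a quarter of the leverage of the new sample, plus the amount by which a certain forecast beats the true mean in square loss. The warm-start error is simply the initial value of this recursion. The ingredients come from online regression (Section~\ref{sec:related}). What we use is that a forecast shrunk toward $1/2$ produces exactly the constants that the algorithm needs.
\item We replace the two regimes by the single choice $\lambda=R^2/(dT\epsilon^2)$. With it, the regret is at most a logarithmic factor times
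\[
R\sqrt{\log\big(1+(LT\epsilon/R)^2\big)},
\]
where $L$ bounds the norm of the contexts. This expression is $\widetilde O(R)$, and it is at most $LT\epsilon$ because $\log(1+x)\le x$.
\end{itemize}

\paragraph{Notation.} Throughout, $[n]=\{1,\dots,n\}$, logarithms are natural, and $\ind\{\cdot\}$ is an indicator. For positive definite $\Ab$, put $\|\xb\|_{\Ab}=(\xb^\top\Ab\xb)^{1/2}$. The relation $\Ab\preceq\Bb$ means that $\Bb-\Ab$ is positive semidefinite; for positive definite matrices it implies $\Bb^{-1}\preceq\Ab^{-1}$. The symbol $\widetilde O$ suppresses constants, logarithmic factors and the dependence on $L$.

\section{Related Work}\label{sec:related}

\paragraph{Learning with Delayed One-Sided Feedback.} The apple-tasting model is due to \citet{helmbold2000apple}. For linear bandits with delayed conversions, \citet{vernade2020linear} introduced the window of length $m$ and the bonus for pending samples. Their analysis also imports the self-normalized inequality, and it has no warm start. We borrow their device of adding and subtracting the pending labels, as well as their comparison of each pending width with its value at the time of play. Regularization toward a transferred parameter in linear bandits, including the benefit of a large $\lambda$ when that parameter is accurate, is studied by \citet{cella2020meta}. The model, the algorithm and the rate considered here belong to \citet{ji2026learning}, and we keep their reduction of the regret to a sum of confidence widths.

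\paragraph{Confidence Sets from Online Regression.} It is known that regret bounds for prediction yield confidence sets \citep{abbasi2012online,dekel2012selective,clerico2025confidence}, and \citet{chen2026self} derive self-normalized inequalities in this way. The work closest to our first step is \citet[Section~2]{jun2024noise}. They combine the ridge identity~\eqref{eq:identity}, which goes back at least to \citet{azoury2001relative}, with a sub-Gaussian version of Lemma~\ref{lem:forecast}. Their radius contains the observed squared residuals, so it does not directly certify the fixed radius of Warm-Start UCB. We remove the residuals with the forecaster of \citet{vovk2001competitive} and \citet{azoury2001relative}, imputing the unseen label as $1/2$ instead of $0$; general imputed labels appear in \citet{jacobsen2024online}. The two supplementary lemmas are classical, and we prove them only to keep the argument self-contained. We have not seen the single choice of $\lambda$ in earlier work.

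\section{Algorithm and Analysis}\label{sec:analysis}

This section recalls the setting and the algorithm of \citet{ji2026learning} and states their theorem with explicit constants.

\subsection{Problem Setup}

\subsubsection{Interaction Protocol}

In round $t\in[T]$, a context $\xb_t\in\RR^d$ arrives and the learner picks $a_t\in\{\actionadd,\actionskip\}$. Contexts may depend on the past. The round has a hidden label $y_t\in\{0,1\}$ and a hidden delay $D_t>0$. After $\actionskip$, nothing about them is revealed. After $\actionadd$, the learner sees $y_t\ind\{D_t\le t'-t\}$ at the end of every round $t'\ge t$. Given everything that precedes them, $y_t$ and $D_t$ are independent, $D_t$ has a fixed law $\cD$, and $y_t$ has mean $\eta(\xb_t)=\langle\btheta^\star,\xb_t\rangle\in[0,1]$ for an unknown $\btheta^\star\in\RR^d$.

\begin{assumption}\label{ass:delay}
The learner knows a window of $m\ge1$ rounds and the probability $\kappa_m=\PP(D_t\le m)>0$.
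\end{assumption}

\begin{assumption}\label{ass:norm}
The learner knows a bound $L>0$ on all the norms $\|\xb_t\|_2$.
\end{assumption}

\subsubsection{Learning Objective}

The reward $r(\xb,a,y)$ of $\actionadd$ is $b$ if $y=1$ and $-c_{\mathrm{store}}$ if $y=0$. The reward of $\actionskip$ is $-c_{\mathrm{miss}}$ if $y=1$ and $0$ if $y=0$. The three constants are positive and sum to one. With $\tau=c_{\mathrm{store}}$, the expected reward of $\actionadd$ therefore exceeds that of $\actionskip$ by $\eta(\xb_t)-\tau$. The pseudo-regret against the policy that always takes the better action is
\begin{align*}
\regret(T)=\sum_{t:\,a_t=\actionadd}\max\{\tau-\eta(\xb_t),0\}+\sum_{t:\,a_t=\actionskip}\max\{\eta(\xb_t)-\tau,0\}.
\end{align*}

\subsection{Warm Start from Other Profiles}

Data from other users enter only through the next assumption, in which $\btheta^\star$, $\bmu_0$ and $\bSigma_0$ may all be random.

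\begin{assumption}\label{ass:warm}
Before the first round, the learner holds $\bmu_0\in\RR^d$, $\bSigma_0\succeq\Ib$ and $\epsilon>0$ for which $\|\btheta^\star-\bmu_0\|_{\bSigma_0}\le\epsilon$ with probability at least $1-\delta_0$.
\end{assumption}

\subsection{Online Adaptation}

Algorithm~\ref{alg:ucb} runs ridge regression on the truncated labels $\bar z_{s,t}$, and it enlarges its bonus to account for the set $\cP_t$ of added rounds whose window is still open:
\begin{align*}
\bar z_{s,t}=y_s\ind\big\{D_s\le\min\{t-s,m\}\big\},\qquad
\cP_t=\{s\in[t]:a_s=\actionadd,\ t-s<m\}.
\end{align*}
Its base radius, with the sub-Gaussian constant $1/2$ used by \citet{ji2026learning}, is
\begin{align}\label{eq:beta}
\beta=\frac12\sqrt{d\ell+2\log(1/\delta)}+\kappa_m\sqrt\lambda\,\epsilon,
\qquad
\ell=\log\Big(1+\frac{TL^2}{\lambda d}\Big).
\end{align}
We write $\ub_t=\ind\{a_t=\actionadd\}\xb_t$, so that a skipped round is a sample with zero features.

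\begin{algorithm}[ht]
\caption{Warm-Start UCB \citep{ji2026learning}}\label{alg:ucb}
\begin{algorithmic}[1]
\REQUIRE $\tau,\bmu_0,\bSigma_0,\epsilon,\delta,m,\kappa_m,T$, and $\lambda\ge L^2$
\STATE $\Vb_0\leftarrow\lambda\bSigma_0$, \ $\widehat\btheta_0\leftarrow\kappa_m\bmu_0$, \ $\bb_0\leftarrow\Vb_0\widehat\btheta_0$, \ $\alpha_0\leftarrow\beta$
\FOR{$t=1,\dots,T$}
\STATE Receive $\xb_t$ and form the index $\widetilde\eta_t\leftarrow\langle\widehat\btheta_{t-1},\xb_t\rangle+\alpha_{t-1}\|\xb_t\|_{\Vb_{t-1}^{-1}}$
\STATE Choose $\actionadd$ when $\widetilde\eta_t\ge\kappa_m\tau$ and $\actionskip$ otherwise, then collect the feedback
\STATE $\Vb_t\leftarrow\Vb_{t-1}+\ub_t\ub_t^\top$, \ $\widehat\btheta_t\leftarrow\Vb_t^{-1}\big(\bb_0+\sum_{s\le t}\bar z_{s,t}\ub_s\big)$, \ $\alpha_t\leftarrow\beta+\sum_{s\in\cP_t}\|\ub_s\|_{\Vb_t^{-1}}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main theorem of \citealp{ji2026learning}, in explicit form]\label{thm:main}
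Under Assumptions~\ref{ass:delay}, \ref{ass:norm} and~\ref{ass:warm}, let $\delta\in(0,1)$ and put
\begin{align*}
R=\frac{d\sqrt T+md}{\kappa_m},\qquad
\lambda=\frac{R^2}{dT\epsilon^2},\qquad
\iota=\log\Big(1+\frac Td\Big).
\end{align*}
If $\epsilon\le\epsilon_0:=\sqrt d\,(1+m/\sqrt T)/(\kappa_mL)$, which is equivalent to $\lambda\ge L^2$, then with probability at least $1-\delta_0-\delta$ the regret of Algorithm~\ref{alg:ucb} obeys
\begin{align}\label{eq:main}
\regret(T)\le3\bigg(1+\sqrt\iota+\sqrt{\frac{\log(1/\delta)}{d}}\bigg)\min\big\{LT\epsilon,\,R\sqrt\iota\big\}
=\widetilde O\bigg(\min\bigg\{T\epsilon,\frac{d\sqrt T+md}{\kappa_m}\bigg\}\bigg).
\end{align}
\end{theorem}

As in the original statement, $\lambda$ depends only on $T,d,m,\kappa_m$ and $\epsilon$, and no relation between $m$ and $T$ is required. The original hypothesis $\kappa_m=\Omega(1)$ is not needed. Table~\ref{tab:compare} compares the two proofs. Both use optimism and a determinant estimate for the sum of the leverages.

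\begin{remark}
In the original proof, ``sufficiently small $\epsilon$'' means $\epsilon\lesssim\sqrt d/(\kappa_mL)$, and $\epsilon_0$ exceeds $\sqrt d/(\kappa_mL)$. The implied constant is immaterial. For $\epsilon>\epsilon_0$, take $\lambda=L^2$. The same proof gives~\eqref{eq:main} with the summand $1$ replaced by $\epsilon/\epsilon_0$, because the first quantity in~\eqref{eq:tuning} is multiplied by $\epsilon/\epsilon_0$ and the second has $\epsilon_0$ in place of $\epsilon$.
\end{remark}

\begin{table}[ht]
\centering
\caption{What each proof uses at each step.}\label{tab:compare}
\vspace{0.05in}
\small
\begin{tabular}{lll}
\toprule
Step & \citet{ji2026learning} & This paper\\
\midrule
Noise & vector self-normalized inequality (cited) & one scalar supermartingale (proved)\\
Warm-start error & separate bias term & initial value of the recursion\\
Pending labels & two design matrices and a transfer of norms & one design matrix\\
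Sum of widths & three sums bounded separately & one Cauchy--Schwarz step\\
Choice of $\lambda$ & two regimes, a limit and a crossover horizon & one formula\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and Future Work}

The regret bound of Warm-Start UCB follows from a one-round inequality for the squared estimation error and a single choice of the regularization parameter. The change from the rate $T\epsilon$ to the rate $R$ is the change of $\sqrt{\log(1+x^2)}$ from linear to sublogarithmic growth near $x=1$, where $x=LT\epsilon/R$. The algorithm still needs to know $\epsilon$ and $\kappa_m$. It would be useful to have an equally short analysis of a method that estimates them.

\appendix

\section{Missing Proof from Section~\ref{sec:analysis}}\label{app:proof}

Let $\cF_t$ be generated by $\btheta^\star,\bmu_0,\bSigma_0$, the contexts and actions up to round $t$, and the labels and delays of the rounds before $t$, whether revealed or not. Define the final truncated label of round $t$, its mean, and the leverage of the round by
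\begin{align*}
z_t=y_t\ind\{a_t=\actionadd,\ D_t\le m\},\qquad
p_t=\EE[z_t\mid\cF_t]=\langle\kappa_m\btheta^\star,\ub_t\rangle,\qquad
h_t=\|\ub_t\|_{\Vb_t^{-1}}^2.
\end{align*}
Lemma~\ref{lem:leverage} shows that $0\le h_t<1$ and $\sum_{t=1}^Th_t\le d\ell$.

\subsection{Proof of Optimism}

\begin{lemma}\label{lem:optimism}
With probability at least $1-\delta_0-\delta$, we have $\|\widehat\btheta_t-\kappa_m\btheta^\star\|_{\Vb_t}\le\alpha_t$ for all $0\le t\le T$.
\end{lemma}

\begin{proof}
Consider the ridge estimate computed from the final labels, its prediction, and its squared error:
\begin{align*}
\btheta_t=\Vb_t^{-1}\Big(\bb_0+\sum_{s\le t}z_s\ub_s\Big),\qquad
g_t=\langle\btheta_{t-1},\ub_t\rangle,\qquad
Q_t=\|\btheta_t-\kappa_m\btheta^\star\|_{\Vb_t}^2.
\end{align*}
From $\Vb_t\btheta_t=\Vb_{t-1}\btheta_{t-1}+z_t\ub_t$ we get $\btheta_t=\btheta_{t-1}+(z_t-g_t)\Vb_t^{-1}\ub_t$. Substitute this into $Q_t$ and expand the square, using $\Vb_t=\Vb_{t-1}+\ub_t\ub_t^\top$:
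\begin{align}
Q_t&=Q_{t-1}+(g_t-p_t)^2+2(z_t-g_t)(g_t-p_t)+h_t(z_t-g_t)^2\notag\\
&=Q_{t-1}+(z_t-p_t)^2-(1-h_t)(z_t-g_t)^2.\label{eq:identity}
\end{align}
Now shrink the prediction toward $1/2$ by setting $f_t=(1-h_t)g_t+h_t/2$, which is $\cF_t$-measurable. Since $(z_t-1/2)^2=1/4$, convexity gives $(z_t-f_t)^2\le(1-h_t)(z_t-g_t)^2+h_t/4$. Hence
\begin{align*}
Q_t-Q_{t-1}\le\frac{h_t}{4}+(z_t-p_t)^2-(z_t-f_t)^2.
\end{align*}
Sum over the rounds. Assumption~\ref{ass:warm} bounds $Q_0=\kappa_m^2\lambda\|\bmu_0-\btheta^\star\|_{\bSigma_0}^2$, and Lemma~\ref{lem:forecast} bounds the sum of the differences of squares. So, with probability at least $1-\delta_0-\delta$, for all $0\le t\le T$,
\begin{align*}
Q_t\le\kappa_m^2\lambda\epsilon^2+\frac{d\ell}{4}+\frac12\log\frac1\delta\le\beta^2.
\end{align*}
Finally, for an added round $s\le t$, the binary labels $\bar z_{s,t}$ and $z_s$ agree unless $s\in\cP_t$. Thus $\widehat\btheta_t-\btheta_t=\sum_{s\in\cP_t}(\bar z_{s,t}-z_s)\Vb_t^{-1}\ub_s$, and the triangle inequality yields
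\[
\|\widehat\btheta_t-\kappa_m\btheta^\star\|_{\Vb_t}\le\sqrt{Q_t}+\sum_{s\in\cP_t}\|\ub_s\|_{\Vb_t^{-1}}\le\alpha_t.\qedhere
\]
\end{proof}

\subsection{Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On the event of Lemma~\ref{lem:optimism}, Cauchy--Schwarz gives
\begin{align*}
0\le\widetilde\eta_t-\kappa_m\eta(\xb_t)\le2\alpha_{t-1}\|\xb_t\|_{\Vb_{t-1}^{-1}}\qquad\text{for all }t\in[T].
\end{align*}
A skipped round has $\kappa_m\eta(\xb_t)\le\widetilde\eta_t<\kappa_m\tau$ and costs nothing. An added round has $\kappa_m\tau\le\widetilde\eta_t$ and costs at most $\widetilde\eta_t/\kappa_m-\eta(\xb_t)$. Round $t$ therefore costs at most $2\alpha_{t-1}\|\ub_t\|_{\Vb_{t-1}^{-1}}/\kappa_m$.

Both factors are controlled by the leverages. We have $\Vb_t\preceq2\Vb_{t-1}$, because $\ub_t\ub_t^\top\preceq L^2\Ib\preceq\Vb_0$, and we have $\Vb_s\preceq\Vb_{t-1}$ for $s<t$. With $h_s=0$ for $s\le0$, these give
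\begin{align*}
\|\ub_t\|_{\Vb_{t-1}^{-1}}\le\sqrt{2h_t},\qquad
\alpha_{t-1}\le\beta+\sum_{j=1}^m\sqrt{h_{t-j}}.
\end{align*}
The vector $(\sqrt{h_t})_{t\in[T]}$ has Euclidean norm at most $\sqrt{d\ell}$, and so does each of its shifts. Hence $(\alpha_{t-1})_{t\in[T]}$ has norm at most $\beta\sqrt T+m\sqrt{d\ell}$. By Cauchy--Schwarz, for any fixed $\lambda\ge L^2$,
\begin{align}\label{eq:any-lambda}
\regret(T)\le\frac{2\sqrt{2d\ell}}{\kappa_m}\big(\beta\sqrt T+m\sqrt{d\ell}\big).
\end{align}

The choice $\lambda=R^2/(dT\epsilon^2)$ makes
\begin{align}\label{eq:tuning}
\kappa_m\epsilon\sqrt{\lambda T}=\sqrt d\,(\sqrt T+m),\qquad
\ell=\log\big(1+(LT\epsilon/R)^2\big).
\end{align}
By~\eqref{eq:beta} and the first equality, the bracket in~\eqref{eq:any-lambda} is at most $(\sqrt T+m)\big(\sqrt d+\sqrt{d\ell}+\sqrt{\log(1/\delta)}\big)$. Therefore
\begin{align*}
\regret(T)\le3\bigg(1+\sqrt\ell+\sqrt{\frac{\log(1/\delta)}{d}}\bigg)R\sqrt\ell.
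\end{align*}
The second equality and $\log(1+x)\le x$ give $R\sqrt\ell\le LT\epsilon$, while $\lambda\ge L^2$ gives $\ell\le\iota$. This proves~\eqref{eq:main}.
\end{proof}

\section{Supplementary Lemmas}\label{app:lemmas}

The first lemma says that a forecast is unlikely to beat the true mean by much in square loss. Its proof consists of the standard arguments of \citet{hoeffding1963probability} and \citet{ville1939etude}.

\begin{lemma}\label{lem:forecast}
Let $(\cF_t)_{t=1}^{T+1}$ be a filtration. For $t\in[T]$, let $z_t\in\{0,1\}$ be $\cF_{t+1}$-measurable, let $p_t=\EE[z_t\mid\cF_t]$, and let $f_t\in\RR$ be $\cF_t$-measurable. With probability at least $1-\delta$,
\begin{align*}
S_t:=\sum_{s\le t}\big[(z_s-p_s)^2-(z_s-f_s)^2\big]\le\frac12\log\frac1\delta\qquad\text{for all }0\le t\le T.
\end{align*}
\end{lemma}

\begin{proof}
The function $\psi(\gamma)=\log\EE[e^{\gamma(z_t-p_t)}\mid\cF_t]$ has $\psi(0)=\psi'(0)=0$ and $\psi''(\gamma)=\rho(1-\rho)\le1/4$, where $\rho=p_te^\gamma/(1-p_t+p_te^\gamma)$. So $\psi(\gamma)\le\gamma^2/8$. With $v=f_t-p_t$ we have $S_t-S_{t-1}=2v(z_t-p_t)-v^2$, and thus
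\begin{align*}
\EE\big[e^{2(S_t-S_{t-1})}\mid\cF_t\big]=e^{\psi(4v)-2v^2}\le1.
\end{align*}
Hence $e^{2S_t}$ is a nonnegative supermartingale that starts at $1$. Stop it when it first exceeds $1/\delta$, or at time $T$ if it never does. The stopped value has mean at most $1$, so by Markov's inequality it exceeds $1/\delta$ with probability at most $\delta$.
\end{proof}

The second lemma is the usual bound on a sum of leverages; see \citet[Lemma~11]{hazan2007logarithmic}.

\begin{lemma}\label{lem:leverage}
Let $\Vb_0\succeq\lambda\Ib$ with $\lambda>0$, and let $\Vb_t=\Vb_{t-1}+\ub_t\ub_t^\top$ with $\|\ub_t\|_2\le L$. Then $h_t=\|\ub_t\|_{\Vb_t^{-1}}^2$ lies in $[0,1)$, and $\sum_{t=1}^Th_t\le d\log\big(1+TL^2/(\lambda d)\big)$.
\end{lemma}

\begin{proof}
We have $1-h_t=\det(\Ib-\Vb_t^{-1}\ub_t\ub_t^\top)=\det\Vb_{t-1}/\det\Vb_t>0$. The matrix $\Vb_0^{-1}\Vb_T$ has positive eigenvalues and trace $d+\sum_t\|\ub_t\|_{\Vb_0^{-1}}^2\le d+TL^2/\lambda$. Telescoping and the AM--GM inequality give
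\[
\sum_{t=1}^Th_t\le-\sum_{t=1}^T\log(1-h_t)=\log\det(\Vb_0^{-1}\Vb_T)\le d\log\frac{\tr(\Vb_0^{-1}\Vb_T)}{d}\le d\log\Big(1+\frac{TL^2}{\lambda d}\Big).\qedhere
\]
\end{proof}

\end{document}
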